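# How Many Controls Can a Peer-Effects Study Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Endogenous peer effects can be estimated from the covariance of residuals among peers, and controls are added to make independence of the errors credible. We determine how many controls this strategy can bear. Consider a linear-in-means model with $G$ groups of a common size, $R$ urn fixed effects, and $k$ controls that enter together with their peer averages. The coefficients on these regressors are unrestricted. The errors are independent, with bounded sixth moments and variances bounded away from zero. For the least favorable controls, the minimax mean squared error for the endogenous effect has order $1/[1+(G-R-2k)_+]$ under unknown heteroskedasticity and $1/[1+(G-R-k)_+]$ under homoskedasticity. A quadratic moment computed by semidefinite programming attains the first rate with no condition on leverage. It also yields asymptotically valid, possibly conservative, confidence sets when $G-R-2k\to\infty$. Random assignment can remove the factor of two: if controls and errors are predetermined and the number of groups in each urn divides the group size, root-$G$ estimation is possible whenever $k/(G-R)$ stays below a constant less than one. Finally, a calculation under homoskedasticity shows that many controls bias an existing GMM estimator by an amount comparable to the negative endogenous effects it found in a recent application.

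Keywords: Peer effects; Many covariates; Conditional random assignment; Heteroskedasticity; Minimax estimation.

## 1 Introduction

Many studies of peer effects use groups formed at random within selection pools, or urns (Sacerdote, 2001; Shan and Zölitz, 2025). When the groups have equal size, conditional means cannot separate endogenous from contextual effects (Manski, 1993), but second moments can (Graham, 2008; Caeyers and Fafchamps, 2024). Zeng (2026) develops a GMM estimator of this kind that allows unknown heteroskedasticity and any number of urns. Its identifying assumption is that the errors of peers are independent.

The natural defense of that assumption is a long list of individual characteristics, each included with its peer average. The theory, however, holds the number of controls fixed. Zeng's application has 86 groups, 13 urn effects, and at least 24 further regressors. How many controls can be included before the covariance restriction stops being informative?

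Our first contribution answers this question for groups of a common size, independent errors, and unrestricted coefficients. In the worst case, each control costs one peer group under homoskedasticity and two under unknown heteroskedasticity. The main step is a matrix theorem. For any controls whatever, the between-group and within-group residual sums of squares can be reweighted so that each individual's variance enters both equally, while at least $G-R-2k$ degrees of freedom are retained. The bound is sharp, and it has a version for unequal group sizes. The resulting estimating equation is exactly unbiased and monotone. It gives a finite-sample risk bound, asymptotic normality, and valid confidence sets.

Our second contribution concerns the assignment mechanism. The worst case requires controls that are aligned with the realized groups, and randomization can prevent this. We compare the true groups with placebo groups that cut across them. If controls and errors are predetermined and the number of groups in each urn divides the group size, this comparison tolerates the same proportion of controls as homoskedasticity does.

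Zero-diagonal quadratic moments come from Kelejian and Prucha (2010) and Lin and Lee (2010), and were adapted to urns by Jochmans (2023) and Zeng (2026). Martellosio and Hillier (2020) show that many covariates bias the spatial QMLE and recenter its score under homoskedasticity. Under heteroskedasticity, there are two main ways to handle many covariates. The first inverts the elementwise square of the residual-maker matrix, typically assuming that all leverages are below one half (Rao, 1970; Cattaneo, Jansson and Newey, 2018). Chao, Swanson and Woutersen (2023) and Cai, Li and Guo (2026) use this inverse to construct zero-diagonal forms, the latter to test for peer effects in panels. The second uses leave-out moments, with leverages bounded away from one and a restriction on the size of the regression function (Kline, Saggio and Sølvsten, 2020; Anatolyev and Sølvsten, 2023). Chen (2026) characterizes the covariance functionals that each approach can recover in a given design. Our condition is only a count of dimensions, so leverages may equal one and the elementwise square may be singular.

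We also quantify the bias of Zeng's estimator. With homoskedastic errors and groups of three or more, many controls push the endogenous effect down. When the own effect is positive, they push the contextual effect up. This is the pattern reported in that paper's application.

Section 2 gives the model and results, Section 3 revisits the application, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

There are $n$ individuals in $G$ peer groups, nested in $R$ urns. Group $g$ has $m_g\ge2$ members, and urn $r$ has $G_r\ge2$ groups and $n_r$ members. Let $W$ be the matrix that forms leave-one-out group means. The model is
$$
Y=\lambda_0WY+Z\gamma_0+\epsilon,\qquad Z=[U,X,WX],\tag{1}
$$
where $U$ holds the urn dummies and $X$ is an $n\times k$ matrix of controls. Until Section 2.6, $W$ and $X$ are nonrandom.

**Assumption 1.** $\lambda_0\in\Lambda=[\underline\lambda,\bar\lambda]$, where $-1<\underline\lambda<\bar\lambda<1$. The vector $\gamma_0$ is unrestricted.

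**Assumption 2.** The $\epsilon_i$ are independent with mean zero, variances $\sigma_i^2\in[c_\sigma,C_\sigma]$, and $E\epsilon_i^6\le C_\epsilon\sigma_i^6$, where $0<c_\sigma<C_\sigma<\infty$ and $15\le C_\epsilon<\infty$.

The requirement $C_\epsilon\ge15$ admits normal errors. Write $\Omega=\operatorname{diag}(\sigma_i^2)$ and $\epsilon(\lambda)=(I-\lambda W)Y$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constants in these two assumptions.

Let $J$ be the projection that forms group means, let $Q=I-J$, and let $Q_m$ be the part of $Q$ belonging to groups of size $m$. Then
$$
W=J-\sum_m\frac{Q_m}{m-1}.
$$
The smallest $W$-invariant space containing the regressors is therefore
$$
\mathcal Z=\operatorname{col}(JZ)\oplus\bigoplus_m\operatorname{col}(Q_mZ),\qquad p=\dim\mathcal Z=p_B+\sum_mp_m,
$$
where $p_B$ and $p_m$ are the dimensions of the summands. With $s$ distinct group sizes, $p\le R+(s+1)k$. With a common size, $\mathcal Z=\operatorname{col}(Z)$ and $p\le R+2k$.

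Let $M$ be the orthogonal projection onto $\mathcal Z^\perp$. The matrices $M_B=MJ$ and $M_m=MQ_m$ are the between-group and within-group residual projections, and
$$
(1-\lambda_0)M_BY=M_B\epsilon,\qquad \Big(1+\frac{\lambda_0}{m-1}\Big)M_mY=M_m\epsilon.\tag{2}
$$

### 2.2 The GMM Estimator with Many Controls

Suppose that all groups have size $m$. Further spatial lags of $X$ then lie in $\operatorname{col}(Z)$, so the moments of Zeng (2026) are just identified. The linear moments give the residual $M\epsilon(\lambda)$. The quadratic moment requires
$$
\epsilon(\lambda)'M(W+N)M\epsilon(\lambda)=0,
$$
where $N$ is diagonal with entries $1/(n_r-1)$ in urn $r$. Let $\tilde\lambda$ be the root in $(1-m,1)$. It is the GMM estimate whenever the solution of the moment equations lies in the parameter space. Define the increasing function
$$
\rho(\lambda)=\frac{m-1+\lambda}{(m-1)(1-\lambda)}.
$$

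**Proposition 2.1.** *Suppose Assumptions 1 and 2 hold with equal variances, all groups have a fixed size $m\ge3$, $Z$ has full column rank, and $k\le(1-\eta)(G-R)$ for a fixed $\eta>0$. As $G\to\infty$,*
$$
\rho(\tilde\lambda)^2=\theta\,\rho(\lambda_0)^2\,[1+O_p(G^{-1/2})],
$$
*where $\theta$ depends only on the design and satisfies*
$$
\theta\le\frac{\bar t-k}{\bar t-k/(m-1)}\le1-\frac{m-2}{m-1}\,\frac kG,\qquad \bar t=G-R+\frac Rm.\tag{3}
$$
*Hence $\sqrt G(\tilde\lambda-\lambda_0)\to_p-\infty$ if $k/\sqrt G\to\infty$, and $\tilde\lambda$ is inconsistent if $\liminf k/G>0$.*

The controls remove $k$ of the $G-R$ between-group degrees of freedom, but only $k$ of the $n-G$ within-group degrees of freedom. Residual group means therefore vary too little, which the estimator reads as a negative peer effect.

The bias carries over to the contextual effects. Let $\hat\pi_1$ and $\hat\pi_2$ be the coefficients on $X$ and $WX$ in the regression of $Y$ on $Z$. Since $(m-1)W^2=I+(m-2)W$, the GMM coefficient on $WX$ is
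$$
\tilde\beta_2=\Big(1-\frac{m-2}{m-1}\tilde\lambda\Big)\hat\pi_2-\tilde\lambda\hat\pi_1.\tag{4}
$$

A degrees-of-freedom correction recenters the moment under homoskedasticity. Under heteroskedasticity, the correction must hold for each individual separately.

### 2.3 Balanced Quadratic Moments

Call symmetric matrices $A_B$ and $(A_m)$ *balanced* if
$$
0\preceq A_B\preceq M_B,\qquad 0\preceq A_m\preceq M_m,\qquad \operatorname{diag}(A_B)=\sum_m\operatorname{diag}(A_m).\tag{5}
$$
Let $\tau$ be the maximum of $\operatorname{tr}A_B$ subject to (5). This is a semidefinite program that does not involve $Y$. Fix any maximizer and set $A=A_B-\sum_mA_m$.

The program has $n$ equality constraints, so it is not evident that it has a nonzero solution. The next theorem shows that it does whenever $p<G$.

**Theorem 2.1 (Balancing).** *For any controls and any group sizes,*
$$
G-p\le\tau\le G-p_B.
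$$
*Every maximizer satisfies $A^2\preceq M$ and $(G-p)/4\le\|A\|_F^2\le2\tau$.*

The lower bound on $\tau$ is sharp. For a common group size and every $k\le(G-R)/2$, Appendix B.4 constructs controls with $\tau=G-p=G-R-2k$.

Without controls, one maximizer takes $A_B=M_B$ and multiplies the block of $Q$ for group $g$ by $(1-m_g/n_r)/(m_g-1)$. Then $A$ is Zeng's demeaned matrix $A_r^*$, multiplied by $1-1/n_r$ in urn $r$. The program thus extends that choice of moment.

Define
$$
\psi(\lambda)=\epsilon(\lambda)'A\epsilon(\lambda)=(1-\lambda)^2Y'A_BY-\sum_m\Big(1+\frac{\lambda}{m-1}\Big)^2Y'A_mY,\tag{6}
$$
and let $\hat\lambda$ be the smallest minimizer of $|\psi|$ on $\Lambda$. By (2), $\psi(\lambda_0)=\epsilon'A\epsilon$, which has mean zero for every $\Omega$. Because $A_B$ and $A_m$ are positive semidefinite, $\psi$ is nonincreasing on $\Lambda$ in every sample. With a common group size, an interior root has the closed form $\rho(\hat\lambda)^2=Y'A_BY/Y'A_mY$.

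### 2.4 Properties of the Estimator

Let $V=2\operatorname{tr}(A\Omega A\Omega)$ and $D=-E\psi'(\lambda_0)$. For inference, define
$$
\hat V(\lambda)=2\sum_{i:M_{ii}>0}\left[\frac{(M\epsilon(\lambda))_i}{M_{ii}}\right]^2(A\epsilon(\lambda))_i^2,\qquad
\mathcal C=\{\lambda\in\Lambda:\psi(\lambda)^2\le z_{1-\alpha/2}^2\hat V(\lambda)\},
$$
where $z_{1-\alpha/2}$ is the standard normal quantile. The bracket is a leave-one-out residual, as in the HC3 estimator of MacKinnon and White (1985).

**Theorem 2.2 (Estimation and Inference).** *Suppose Assumptions 1 and 2 hold. The controls and group sizes are arbitrary.*

*(i) If $p<G$, then $E(\hat\lambda-\lambda_0)^2\le C/\tau\le C/(G-p)$.*

*(ii) If $G-p\to\infty$ and $\lambda_0$ is a fixed interior point of $\Lambda$, then $D(\hat\lambda-\lambda_0)/\sqrt V\to_dN(0,1)$.*

*(iii) If $G-p\to\infty$, then $\liminf P(\lambda_0\in\mathcal C)\ge1-\alpha$, and $\mathcal C$ has diameter $O_p(\sqrt G/\tau)$. If also $p/G\to0$, the coverage tends to $1-\alpha$.*

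The theorem does not require bounded controls, bounded average group size, eigenvalue conditions, or convergence of design moments. The confidence set has diameter $O_p(G^{-1/2})$ when $p\le(1-\eta)G$. It can be conservative when $p$ is proportional to $G$. With few controls and many small urns, Zeng's variance estimator is consistent and remains the sharper choice.

### 2.5 The Cost of a Control

We now show that, in the worst case, no estimator improves on the rate in Theorem 2.2(i). Fix the urns and groups, and define
$$
\mathcal R_{\rm het}(k)=\sup_{X\in\mathbb R^{n\times k}}\ \inf_{\check\lambda}\ \sup E(\check\lambda-\lambda_0)^2.
$$
The infimum is over all estimators. The inner supremum is over parameters and error distributions satisfying Assumptions 1 and 2. Define $\mathcal R_{\rm hom}(k)$ in the same way, with the variances restricted to a common unknown value.

**Theorem 2.3 (Minimax Risk).** *Suppose all groups have size $m$. For every urn structure and every $k\ge0$,*
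$$
\mathcal R_{\rm het}(k)\asymp\frac1{1+(G-R-2k)_+},\qquad
\mathcal R_{\rm hom}(k)\asymp\frac1{1+(G-R-k)_+}.
$$
*The implied constants depend only on $m$ and the constants in Assumptions 1 and 2. The lower bounds hold with normal errors.*

In the least favorable design, a control does two kinds of damage. Its group means absorb one between-group contrast. Its within-group part hides one individual's variance, which can then mimic a peer effect in a second contrast.

The lower bound uses the fact that $\gamma_0$ is unrestricted. For estimators that depend only on $MY$, such as $\tilde\lambda$, it holds even at $\gamma_0=0$. A known bound on $Z\gamma_0$ defines a different problem, in which leave-out moments may help.

### 2.6 What Random Assignment Adds

So far the controls could be chosen after the groups. We now fix them first.

**Assumption 3.** All groups have size $m$. The rows of $X$ are fixed characteristics of individuals. Independently across urns, individuals are assigned uniformly at random to the labeled groups of their urn. The vector of individual errors is independent of the assignment.

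Partition the group labels of each urn, in advance, into *blocks* such that the number of groups in each block divides $m$. Let $R^*$ be the total number of blocks. In a block of $d$ groups, use independent randomization to split each group uniformly into $d$ labeled cells of size $m/d$. This gives a $d\times d$ array whose rows are the true groups. Call its columns *placebo groups*. The arrangement is that of a classical row–column design (Yates, 1940).

Let $J^\circ$ and $J_0$ form placebo-group means and block means. Let $L$ and $L^\circ$ be the orthogonal projections onto
$$
\operatorname{col}(J-J_0)\cap\operatorname{col}(X)^\perp\quad\text{and}\quad\operatorname{col}(J^\circ-J_0)\cap\operatorname{col}(X)^\perp.
$$
Up to the factor $m$, $Y'LY$ is the residual sum of squares from regressing group means of $Y$ on group means of $X$ and block dummies. The quantity $Y'L^\circ Y$ comes from the same regression for placebo groups. Define $\psi^\circ$ and $\hat\lambda^\circ$ as in (6), with $(L,L^\circ)$ in place of $(A_B,A_m)$.

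**Theorem 2.4 (Random Assignment).** *Suppose Assumptions 1 and 3 hold. Probabilities include the randomization.*

*(i) For any $X$ and any joint distribution of the errors, $\psi^\circ(\lambda_0)$ is symmetric about zero. If $LY$ and $L^\circ Y$ are almost surely not both zero, $\hat\lambda^\circ$ is median-unbiased.*

*(ii) Under Assumption 2, for any $X$ with $k<G-R^*$,*
$$
E(\hat\lambda^\circ-\lambda_0)^2\le\frac{CmG}{(G-R^*-k)^2}.
$$

*(iii) If $k\ge G-R$, there is an $X$ for which the minimax risk exceeds a positive constant that does not depend on $G$, $R$ or $k$, even with homoskedastic normal errors.*

If every $G_r$ divides $m$, we can take $R^*=R$. For fixed $m$, root-$G$ estimation is then possible when $k\le(1-\eta)(G-R)$, and uniform consistency fails when $k\ge G-R$. In this case randomization doubles the admissible proportion of controls.

For general urns, we can take $R^*\le G/m+(m-1)R$. When $m$ is fixed and $R/G\to0$, part (ii) covers $k\le(1-1/m-\eta)G$. For $m\ge3$, this passes the threshold $(G-R)/2$ in Theorem 2.3.

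## 3 Empirical Application

Zeng (2026) applies the GMM estimator to six personality traits in the experiment of Shan and Zölitz (2025). The sample has $m=4$, $G=86$ and $R=13$. All six endogenous-effect estimates are negative, with average $-0.116$. Two are significant at the 5 percent level: $-0.160$ for competitiveness and $-0.201$ for openness, with standard errors $0.072$ and $0.084$.

The specification lists twelve controls, plus age and major dummies, all with peer averages. The number of dummies is not reported, so Table 1 evaluates (3) at several values of $k$, with $\bar t=76.25$.

**Table 1.** Bias implied by Proposition 2.1

| $k$ | Bound on $\theta$ | Center of $\tilde\lambda$ if $\lambda_0=0$ | Competitiveness, adjusted | Openness, adjusted |
|---|---|---|---|---|
| 12 | 0.889 | −0.045 | −0.112 | −0.152 |
| 18 | 0.829 | −0.072 | −0.084 | −0.124 |
| 24 | 0.766 | −0.103 | −0.053 | −0.092 |
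| 30 | 0.698 | −0.141 | −0.018 | −0.056 |

*Notes:* The center is $\rho^{-1}(\sqrt\theta)$, and the adjusted estimates are $\rho^{-1}(\rho(\tilde\lambda)/\sqrt\theta)$. Both use the upper bound on $\theta$, which understates the bias.

Even without the dummies, both adjusted estimates are within 1.96 reported standard errors of zero. With a dozen dummies, the bias is close to the average reported estimate. By (4), a spurious negative $\tilde\lambda$ also raises the estimated contextual effect of a persistent trait.

These calculations assume homoskedasticity and use only the published figures. We have not re-estimated the model. They show that the reported pattern can arise without any endogenous effect. For this design, Theorem 2.1 guarantees an exactly centered moment with $\tau\ge73-2k$.

## 4 Conclusion

With equal group sizes and unrestricted coefficients, unknown heteroskedasticity halves the number of controls that the covariance restriction can bear in the worst case. Balanced moments attain the worst-case rate up to that limit. Random assignment restores the homoskedastic limit when the number of groups in each urn divides the group size.

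We have not determined the minimax rate with unequal group sizes, where conditional means are also informative, or the exact limit under random assignment for other urn structures. Inference based on $\hat\lambda^\circ$ also remains open.

## References

Anatolyev, S., Sølvsten, M., 2023. Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236.

Caeyers, B., Fafchamps, M., 2024. Exclusion bias and the estimation of peer effects. *Journal of Human Resources*.

Cai, L., Li, W., Guo, X., 2026. Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

Cattaneo, M.D., Jansson, M., Newey, W.K., 2018. Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chao, J.C., Swanson, N.R., Woutersen, T., 2023. Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *Journal of Econometrics* 235.

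Chen, Y., 2026. Covariance identification from regression residuals. arXiv:2610.41722.

de Jong, P., 1987. A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75.

Graham, B.S., 2008. Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Jochmans, K., 2023. Testing random assignment to peer groups. *Journal of Applied Econometrics* 38.

Kelejian, H.H., Prucha, I.R., 2010. Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. *Journal of Econometrics* 157.

Kline, P., Saggio, R., Sølvsten, M., 2020. Leave-out estimation of variance components. *Econometrica* 88.

Lin, X., Lee, L.-F., 2010. GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *Journal of Econometrics* 157.

MacKinnon, J.G., White, H., 1985. Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. *Journal of Econometrics* 29.

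Manski, C.F., 1993. Identification of endogenous social effects: The reflection problem. *Review of Economic Studies* 60.

Martellosio, F., Hillier, G., 2020. Adjusted QMLE for the spatial autoregressive parameter. *Journal of Econometrics* 219.

Rao, C.R., 1970. Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65.

Sacerdote, B., 2001. Peer effects with random assignment: Results for Dartmouth roommates. *Quarterly Journal of Economics* 116.

Saunderson, J., Chandrasekaran, V., Parrilo, P.A., Willsky, A.S., 2012. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications* 33.

Shan, X., Zölitz, U., 2025. Peers affect personality development. *Review of Economics and Statistics*.

Sion, M., 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8.

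Yates, F., 1940. Lattice squares. *Journal of Agricultural Science* 30.

Zeng, Y., 2026. Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.

# Appendix

## A Preliminaries

Let $e_i$ denote the $i$th coordinate vector. Under Assumption 2, for nonrandom symmetric $T$ and nonrandom $v$,
$$
\operatorname{Var}(\epsilon'T\epsilon)\le C\|T\|_F^2,\qquad E|v'\epsilon|^6\le C\|v\|^6.\tag{7}
$$
The first bound follows by expanding the square, and the second from Rosenthal's inequality.

We also use a consequence of Theorem 5.2 of de Jong (1987). Let $\xi$ have independent standardized entries with uniformly bounded fourth moments. If $T$ is symmetric with zero diagonal and $\|T\|_{\rm op}/\|T\|_F\to0$, then $\xi'T\xi/(\sqrt2\|T\|_F)\to_dN(0,1)$.

**Lemma A.1.** *Let $T$ be a symmetric operator with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ on a Euclidean space. Let $P$ be the orthogonal projection onto a subspace of codimension $q$, and let $\phi(t)=\min(1,t_+)$. Then*
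$$
\max_{0\preceq S\preceq P}\operatorname{tr}(TS)\ge\sum_j\phi(\mu_j)-q.
$$

*Proof.* The maximum is the sum of the positive eigenvalues of $PTP$. By Cauchy interlacing, the $j$th largest eigenvalue of $PTP$ on $\operatorname{col}(P)$ is at least $\mu_{j+q}$. The maximum is therefore at least $\sum_{j>q}\phi(\mu_j)$, and each omitted term is at most one. ∎

**Lemma A.2.** *Suppose Assumptions 1 and 2 hold. Let $0\preceq A_B\preceq M_B$ and $0\preceq A_m\preceq M_m$ be nonrandom, but not necessarily balanced, with $\operatorname{tr}A_B\ge t>0$. The estimator defined through (6) satisfies*
$$
E(\hat\lambda-\lambda_0)^2\le C\left[\frac{E\psi(\lambda_0)^2}{t^2}+\frac1t\right].
$$

*Proof.* Put $S_B=\epsilon'A_B\epsilon$ and $S_m=\epsilon'A_m\epsilon$. By (2), for $\lambda\in\Lambda$,
$$
-\psi'(\lambda)=\frac{2(1-\lambda)}{(1-\lambda_0)^2}S_B+\sum_m\frac{2(m-1+\lambda)}{(m-1+\lambda_0)^2}S_m\ge cS_B.\tag{8}
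$$
Since $|\psi(\hat\lambda)|\le|\psi(\lambda_0)|$, we get $cS_B|\hat\lambda-\lambda_0|\le2|\psi(\lambda_0)|$. Also $ES_B\ge c_\sigma\operatorname{tr}A_B$ and $\operatorname{Var}S_B\le C\operatorname{tr}A_B$. Chebyshev's inequality gives $P(S_B<c_\sigma t/2)\le C/t$. On that event, use $|\hat\lambda-\lambda_0|\le2$. ∎

**Lemma A.3.** *Suppose Assumption 2 holds. Let $\xi_i$ be a mean-zero function of $\epsilon_i$ with $E\xi_i^2\le K$, and let $f_i$ be a polynomial of degree at most three in $(\epsilon_j)_{j\ne i}$. Then $E(\sum_i\xi_if_i)^2\le4K\sum_iEf_i^2$.*

*Proof.* Write the Hoeffding decomposition $f_i=\sum_Sf_{i,S}$, where $i\notin S$ and $|S|\le3$. The product $\xi_if_{i,S}$ lies in the Hoeffding subspace indexed by $S\cup\{i\}$. These subspaces are orthogonal, and each index set arises from at most four pairs $(i,S)$. By the Cauchy–Schwarz inequality, the second moment is at most $4\sum_{i,S}E\xi_i^2\,Ef_{i,S}^2$. ∎

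## B Proofs

### B.1 Proof of Proposition 2.1

The matrix $N$ commutes with $J$ and $Q$, so $M(W+N)M=T_B-T_W$, where
$$
T_B=M_B(I+N)M_B,\qquad T_W=M_m\Big(\frac{I}{m-1}-N\Big)M_m.
$$
Both matrices are positive semidefinite with operator norm at most two. By (2),
$$
\rho(\tilde\lambda)^2=\rho(\lambda_0)^2\,\frac{\epsilon'T_B\epsilon}{\epsilon'T_W\epsilon}.
$$
Without controls, both matrices have trace
$$
t_0=\sum_r\frac{n_r(G_r-1)}{n_r-1},\qquad G-R\le t_0\le\bar t\le G.
$$
Under full column rank, the controls subtract a projection of rank $k$ from each of $M_B$ and $M_m$. Hence
$$
G-R-k\le\operatorname{tr}T_B\le t_0-k,\qquad \operatorname{tr}T_W\ge t_0-\frac k{m-1}.
$$
Both traces are at least $\eta G/2$. By (7), each quadratic form equals its mean times $1+O_p(G^{-1/2})$.

The expansion follows with $\theta=\operatorname{tr}T_B/\operatorname{tr}T_W$. Inequality (3) holds because $(t-k)/(t-k/(m-1))$ is nondecreasing in $t$ for $t>k$. The last two claims follow because $\log\rho$ is increasing and has a bounded derivative near $\Lambda$. ∎

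### B.2 Proof of Theorem 2.1: Balancing

We prove the bounds on $\tau$ for an arbitrary $W$-invariant subspace $\mathcal Z$. Any such subspace is a direct sum of subspaces of $\operatorname{col}(J)$ and the $\operatorname{col}(Q_m)$. The upper bound is $\operatorname{tr}M_B=G-p_B$.

For the lower bound we dualize the diagonal constraint, as Saunderson et al. (2012) do for correlation matrices with a prescribed null space. For diagonal $\Delta$, the Lagrangian is
$$
\operatorname{tr}[(I-\Delta)A_B]+\sum_m\operatorname{tr}(\Delta A_m).
$$
It is affine in each argument, and $(A_B,(A_m))$ ranges over a compact convex set. Sion's (1958) theorem allows the maximum and infimum to be interchanged:
$$
\tau=\inf_\Delta\left\{\max_{0\preceq A_B\preceq M_B}\operatorname{tr}[(I-\Delta)A_B]+\sum_m\max_{0\preceq A_m\preceq M_m}\operatorname{tr}(\Delta A_m)\right\}.\tag{9}
$$
Fix $\Delta$, and let $\delta_g$ be the mean of its diagonal entries in group $g$.

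On $\operatorname{col}(J)$, the operator $J(I-\Delta)J$ has eigenvalues $1-\delta_g$. Since $\phi(1-t)=1-\phi(t)$, Lemma A.1 bounds the first maximum below by
$$
\sum_g[1-\phi(\delta_g)]-p_B.
$$

On $\operatorname{col}(Q_m)$, the operator $Q_m\Delta Q_m$ is block diagonal by group. The eigenvalues $\mu_j$ of block $g$ sum to $(m-1)\delta_g$, so
$$
\sum_j\phi(\mu_j)\ge\phi\Big(\sum_j\mu_j\Big)\ge\phi(\delta_g).
$$
By Lemma A.1, the remaining maxima in (9) sum to at least $\sum_g\phi(\delta_g)-\sum_mp_m$. Adding the two bounds gives $\tau\ge G-p$.

Now take a maximizer. Its matrices have mutually orthogonal ranges and eigenvalues in $[0,1]$. Thus
$$
A^2\preceq A_B+\sum_mA_m\preceq M,\qquad \|A\|_F^2\le2\tau.
$$
Let $q$ be the total number of their eigenvalues that exceed $1/2$. Adding the corresponding eigenvectors to $\mathcal Z$ gives a $W$-invariant space of dimension $p+q$.

Suppose $p+q<G$. The bound just proved supplies balanced matrices $\check A_B,(\check A_m)$ for this larger space, with $\operatorname{tr}\check A_B>0$. They vanish on the added eigenvectors, and the other eigenvalues of $A_B$ and $A_m$ are at most $1/2$. The matrices $A_B+\check A_B/2$ and $A_m+\check A_m/2$ therefore satisfy (5), contradicting maximality. Hence $\|A\|_F^2\ge q/4\ge(G-p)/4$. ∎

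### B.3 Proof of Theorem 2.2: Estimation and Inference

*Part (i).* Since $A$ has zero diagonal, $E\psi(\lambda_0)^2=V\le C\tau$. Apply Lemma A.2 with $t=\tau$.

*Part (ii).* The matrix $\Omega^{1/2}A\Omega^{1/2}$ has zero diagonal and bounded operator norm. By Theorem 2.1, $V\asymp\|A\|_F^2\ge(G-p)/4\to\infty$. De Jong's theorem gives
$$
\psi(\lambda_0)/\sqrt V\to_dN(0,1).\tag{10}
$$
By (7) and (8), $-\psi'(\lambda_0)$ has mean $D\ge c\tau$ and variance at most $C\tau$. Thus $-\psi'(\lambda_0)/D\to_p1$. Comparing (8) term by term at $\lambda$ and $\lambda_0$ gives $|\psi'(\lambda)/\psi'(\lambda_0)-1|\le C|\lambda-\lambda_0|$.

With probability approaching one, $\psi$ is strictly decreasing and $\hat\lambda$ is interior, so $\psi(\hat\lambda)=0$. The mean value theorem and (10) give the result.

*Part (iii).* Let $w=A\epsilon$ and $a_i=(A^2)_{ii}$. Theorem 2.1 gives
$$
a_i\le M_{ii}\le1.\tag{11}
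$$
This inequality takes the place of a leverage condition. If $M_{ii}=0$, then $w_i=0$, and we omit $i$ from all sums. Otherwise write
$$
\frac{(M\epsilon)_i}{M_{ii}}=\epsilon_i+\zeta_i,\qquad \zeta_i=\sum_{j\ne i}\frac{M_{ij}}{M_{ii}}\epsilon_j.
$$
The coefficient vector of $\zeta_i$ has squared norm $(1-M_{ii})/M_{ii}$. Neither $\zeta_i$ nor $w_i$ involves $\epsilon_i$. Expanding the square,
$$
\tfrac12\hat V(\lambda_0)=\epsilon'A\Omega A\epsilon+\sum_i(\epsilon_i^2-\sigma_i^2)w_i^2+2\sum_i\epsilon_i\zeta_iw_i^2+B,\qquad B=\sum_i\zeta_i^2w_i^2.
$$
The first term has mean $V/2$ and variance at most $C\|A\|_F^2$. By (7), Hölder's inequality and (11),
$$
Ew_i^4\le Ca_i,\qquad E\zeta_i^2w_i^4\le Ca_i^2/M_{ii}\le Ca_i.
$$
Lemma A.3 then bounds the second moments of the two middle terms by $C\sum_ia_i=C\|A\|_F^2$. Therefore
$$
\hat V(\lambda_0)=V+2B+O_p(\sqrt V).
$$
Since $B\ge0$, the coverage bound follows from (10), which did not require $\lambda_0$ to be interior. Moreover,
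$$
EB\le C\sum_ia_i\frac{1-M_{ii}}{M_{ii}}\le C\operatorname{tr}(I-M)=Cp.\tag{12}
$$
If $p/G\to0$, then $B=o_p(V)$, and the coverage tends to $1-\alpha$.

For the diameter, let $K(\lambda)=(I-\lambda W)(I-\lambda_0W)^{-1}$, whose norm is bounded on $\Lambda$. Then $M\epsilon(\lambda)=MK(\lambda)\epsilon$ and $A\epsilon(\lambda)=AK(\lambda)\epsilon$. Each coordinate is affine in $\lambda$, so its absolute value is largest at an endpoint of $\Lambda$. By (7) and the second inequality in (12),
$$
E\sup_{\lambda\in\Lambda}\hat V(\lambda)\le C\sum_i\frac{a_i}{M_{ii}}\le C(2\tau+p)\le CG.
$$
By (8), every $\lambda\in\mathcal C$ satisfies
$$
cS_B|\lambda-\lambda_0|\le|\psi(\lambda_0)|+z_{1-\alpha/2}\sup_\Lambda\hat V^{1/2}=O_p(\sqrt G).
$$
Finally, $S_B\ge c_\sigma\tau/2$ with probability approaching one. ∎

### B.4 Proof of Theorem 2.3: Minimax Risk

Constants in this proof may depend on $m$.

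*Upper bounds.* Any estimator with values in $\Lambda$ has risk at most four. If $G-R-2k\ge1$, the heteroskedastic bound follows from Theorem 2.2(i).

Under homoskedasticity, suppose $t=G-R-k\ge1$. Both $M_B$ and $M_m$ have trace at least $t$. Take $A_B=tM_B/\operatorname{tr}M_B$ and $A_m=tM_m/\operatorname{tr}M_m$. Then $\psi(\lambda_0)$ has mean zero and variance at most $Ct$, and Lemma A.2 applies.

*The least favorable controls.* Set $\ell=k$ in the heteroskedastic case and $\ell=0$ in the homoskedastic case. Let $\nu=G-R-k-\ell$. We may assume $\nu\ge0$. Otherwise, reduce $k$ to the largest value for which this holds, so that $\nu\le1$, and pad $X$ with zero columns.

Since $\sum_r\lfloor G_r/2\rfloor\ge(G-R)/2\ge\ell$, we can choose $\ell$ disjoint pairs of groups $(g_j,g_j')$, each within one urn. With $\mathbf 1_g$ the indicator of group $g$, let $\mathcal V_1$ be the span of the orthonormal vectors
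$$
v_j=(\mathbf 1_{g_j}-\mathbf 1_{g_j'})/\sqrt{2m}.
$$
Choose a $\nu$-dimensional space $\mathcal V_2\subset\operatorname{col}(J)$ whose vectors are orthogonal to $U$ and vanish on these $2\ell$ groups. This is possible because $\nu\le G-R-2\ell$. Let $P_1$ and $P_2$ project onto $\mathcal V_1$ and $\mathcal V_2$.

The orthogonal complement of $\mathcal V_1\oplus\mathcal V_2\oplus\operatorname{col}(U)$ in $\operatorname{col}(J)$ has dimension $k$. Let $b_1,\dots,b_k$ be a basis. Pick a member $i_j$ of each $g_j$, and define the columns of $X$ by
$$
x_j=b_j+Qe_{i_j}\quad(j\le\ell),\qquad x_j=b_j\quad(j>\ell).
$$
Then $M_B=P_1+P_2$ and $M_me_{i_j}=0$, so $Me_{i_j}=v_j/\sqrt{2m}$. The diagonal matrix $H=\sum_{j\le\ell}e_{i_j}e_{i_j}'$ therefore satisfies
$$
MHM=P_1/(2m).\tag{13}
$$
Taking $\Delta=2mH$ in (9) gives $\tau\le\nu$. When $\ell=k$, we have $\nu=G-p$, which proves the sharpness claim after Theorem 2.1.

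*Two nearby models.* Let the errors be normal with $\Omega=\omega(I+hH)$, and put $a(\lambda)=(m-1)/(m-1+\lambda)$. By (2) and (13), $MY$ is centered normal with covariance
$$
\omega\,a(\lambda)^2\left[\rho(\lambda)^2\Big(1+\frac h{2m}\Big)P_1+\rho(\lambda)^2P_2+M_m\right].
$$
In the first model, $\lambda_1$ is the midpoint of $\Lambda$, $\omega_1=(c_\sigma+C_\sigma)/2$, and $h_1=0$. In the second,
$$
\lambda_2=\lambda_1+\delta,\qquad \omega_2=\omega_1\frac{a(\lambda_1)^2}{a(\lambda_2)^2},\qquad h_2=2m(\kappa^{-1}-1),
$$
where $\kappa=\rho(\lambda_2)^2/\rho(\lambda_1)^2$ and $\delta=c/\sqrt{1+\nu}$. For small $c$, both models satisfy Assumptions 1 and 2. Both are homoskedastic when $\ell=0$.

The two covariances differ only on $\mathcal V_2$, by the factor $\kappa$. The Kullback–Leibler divergence is thus $\nu(\kappa-1-\log\kappa)/2\le C\nu\delta^2$. For small $c$, Pinsker's inequality bounds the total variation distance between the two laws of $MY$ by $1/4$.

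*Reduction to $MY$.* We have $(I-\lambda W)^{-1}Z=Z\Gamma(\lambda)$ for an invertible matrix $\Gamma(\lambda)$ whose entries depend only on $\lambda$ and $m$. This follows from $WU=U$ and $(m-1)W^2=I+(m-2)W$. Hence $Y=Z\pi+u$, where $\pi=\Gamma(\lambda)\gamma$ is unrestricted and $u=(I-\lambda W)^{-1}\epsilon$.

In both models, give $\pi$ the prior $N(0,\varsigma^2I)$. Given $u$, the law of $(I-M)Y$ is $N((I-M)u,\varsigma^2ZZ')$. Its total variation distance from $N(0,\varsigma^2ZZ')$ tends to zero as $\varsigma\to\infty$. By dominated convergence, the distance between the two marginal laws of $Y$ is at most $1/2$ for large $\varsigma$.

Every estimator satisfies $(\check\lambda-\lambda_1)^2+(\check\lambda-\lambda_2)^2\ge\delta^2/2$. Integrating against the minimum of the two densities shows that one of the two Bayes risks is at least $\delta^2/8=c^2/[8(1+\nu)]$. ∎

### B.5 Proof of Theorem 2.4: Random Assignment

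The cells in a block have equal size, so $JJ^\circ=J_0$ and $\operatorname{col}(J^\circ-J_0)\subset\operatorname{col}(Q)$. Also $\operatorname{col}(U)\subset\operatorname{col}(J_0)$. It follows that $L\preceq M_B$ and $L^\circ\preceq M_m$, and (2) gives
$$
\psi^\circ(\lambda_0)=\epsilon'(L-L^\circ)\epsilon.
$$
The allocation of each urn's members to labeled cells is uniform. Transposing the array of any block permutes cells of equal size and so preserves its distribution.

*Part (i).* Transposing every block exchanges $L$ and $L^\circ$. Since $\epsilon$ is independent of the allocation, $\psi^\circ(\lambda_0)$ is symmetric about zero. Under the stated condition, $\psi^\circ$ is strictly decreasing. Then $\hat\lambda^\circ>\lambda_0$ implies $\psi^\circ(\lambda_0)>0$, which has probability at most $1/2$. The other tail is the same.

*Part (ii).* Generate the allocation by drawing it uniformly and then transposing each block independently with probability $1/2$. Condition on the first draw, and regard $f=\operatorname{tr}[(L-L^\circ)\Omega]$ as a function of the coin flips. Reversing all flips changes its sign, so it has mean zero.

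Consider reversing the flip of block $b$, which has $d_b$ groups. The vectors in $\operatorname{col}(L)$ that vanish on this block form a subspace of codimension at most $d_b-1$, and this subspace does not depend on the flip. Hence $\operatorname{tr}(L\Omega)$ changes by at most $C_\sigma(d_b-1)$. The same holds for $L^\circ$. The Efron–Stein inequality gives
$$
Ef^2\le C_\sigma^2\sum_b(d_b-1)^2\le C_\sigma^2mG.
$$
Given the allocation, $\psi^\circ(\lambda_0)$ has mean $f$ and, by (7), variance at most $CG$. Thus $E\psi^\circ(\lambda_0)^2\le CmG$. Every allocation has $\operatorname{tr}L\ge G-R^*-k$. Apply Lemma A.2 conditionally on the allocation, with $t=G-R^*-k$, and take expectations.

*Part (iii).* If $k\ge G-R$, then for each assignment $[U,JX]$ has rank $G$ for Lebesgue-almost every $X$. There are finitely many assignments, so some $X$ gives $M_B=0$ for all of them.

Take the two homoskedastic models of Section B.4 with $\delta=c$. They give the same law of $MY$ under every assignment. The matrix $\Gamma(\lambda)$ does not depend on the assignment, so the prior on $\pi$ defines a prior on $\gamma$ that does not depend on it either. The reduction in Section B.4, averaged over assignments, bounds the minimax risk below by $c^2/8$. ∎
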